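# A Hölder submersion theorem for convex variational inclusions, with an application to the Newton–secant linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the solution set of a variational inclusion $y\in f(x)+g(x)+F(x)-K$, where $x$ lies in a Banach space which is uniformly convex of power type $q$. Suppose that the mapping on the right has a closed convex graph and satisfies Robinson's regularity condition. Then the solutions in a ball form a trivial bundle over the small values of $y$, and the trivialization and its inverse are Hölder continuous with exponent $1/(30q)$. The solution sets need no interior point, and after normalization the constant depends only on the convexity of the norm.

For nonconvex inclusions we obtain a local bi-Hölder bijection between the solutions and the feasible points of the Newton–secant linearization. Here the linearization must have a closed convex graph, and the remainder must be small, delta-convex, and take its values in a subspace over which the linearization has an affine right inverse. The construction also gives a uniform version of Keller's theorem. Examples show that the exponent cannot exceed $(\sqrt5-1)/2$, even in Hilbert space, and that reflexivity alone is not enough.

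*2020 Mathematics Subject Classification:* 49J53, 46B80, 52A07, 65K10.

*Key words:* variational inclusions, convex set-valued maps, divided differences, bi-Hölder homeomorphisms, uniform convexity.

## 1. Introduction

Our subject is the variational inclusion

$$y\in f(x)+g(x)+F(x)-K, \tag{1.1}$$

where $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is smooth, $g:X\to Y$ is continuous, $F:X\rightrightarrows Y$ is set-valued and $K\subset Y$ is a closed convex cone. Such inclusions model systems of equations, inequalities and convex constraints. As a rule they have infinitely many solutions.

In 1972, Robinson [18] extended Newton's method to the case $g=0$, $F=\{0\}$ by taking the shortest step which solves the linearized inclusion. Following an idea of Cătinaş [4], Piétrus and Jean-Alexis [15] treated $g$ by divided differences. From two guess points $x_0,x_1$ they replace $f+g$ by

$$\ell(x)=f(x_1)+g(x_1)+\big(\nabla f(x_1)+[x_0,x_1;g]\big)(x-x_1). \tag{1.2}$$

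Gaydu, Yacinthe, Nuiro and Pietrus [8] added the term $F$. They count the non-uniqueness of iterates among the drawbacks of earlier methods. In their own experiments, nearby guess points lead to different solutions, and random choices make the limit unpredictable.

This raises a question about the inclusion itself. Can every solution be labelled by exactly one feasible point of the linearized problem, in a way which is stable in both directions? For smooth equations in Hilbert space, the submersion theorem says that it can. For inclusions, the results known to us fall into three groups.

- Under strong regularity the solution is locally unique, and it depends on the data in a Lipschitz way [7].
- Under metric regularity, theorems of Bartle–Graves type [2, 5, 6] give continuous selections. Messerschmidt [13] obtained selections which are pointwise Lipschitz on a dense set. A selection describes only one solution for each $y$.
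- For finitely many constraints in $\mathbb R^n$, Guddat, Jongen and Rückmann [9] showed that the Mangasarian–Fromovitz condition characterizes the stability of the topological type of a compact feasible set. In infinite dimensions, the topological classification of convex sets goes back to Keller [11] and Klee [12]. These results supply no modulus of continuity.

Convex sets with a common interior point can be compared along rays, with constants that depend on their inner radii. This fails for sets such as $\{u\in L^2(0,1):|u|\le1\}$, whose gauge is discontinuous.

In the present paper $X$ is uniformly convex of power type $q$ and $\alpha=1/(30q)$. We prove the following.

1. Two bounded closed convex sets, each containing a translate of a positive multiple of the other, are bi-Hölder equivalent with exponent $\alpha$ (Theorem 3.4). If the containments hold only up to arbitrarily small errors, the sets are uniformly homeomorphic (Theorem 3.5).
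2. For every inclusion with closed convex graph satisfying Robinson's condition, the solutions in a ball have bi-Hölder coordinates. These are $y$ and a solution for $y=0$ (Theorem 4.1).
3. If $F-K$ has a closed convex graph, the solutions of (1.1) in a suitable neighborhood are bi-Hölder equivalent to the feasible points of its linearization (Theorem 4.2). We assume here that $f+g-\ell$ is small and delta-convex, with values in a subspace over which the linearization has an affine right inverse. No solution needs to be known in advance.
4. In these bi-Hölder statements, no exponent above $(\sqrt5-1)/2$ is possible (Example 1).

To our knowledge, the bounds in 1 and 2 are new even in $\mathbb R^n$, where their constants depend neither on $n$ nor on the thickness of the sets.

Our construction averages convex functions and their conjugates in turn. This idea comes from Asplund's averaging of norms [1]. Maximization problems have also been used to build uniform homeomorphisms between spheres, notably by Odell and Schlumprecht [14]; see [3, Chapter 9]. The additional step here is to make two convex functions on the dual ball almost affine along the same segments, so that their gradients determine each other.

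Section 2 collects the tools, and Section 3 describes and analyzes the construction. Section 4 applies it to (1.1), and Section 5 contains two examples.

## 2. Background material

We write $\mathbb B_X$ for the closed unit ball of $X$, $\mathbb B_R(a)$ for the closed ball of center $a$ and radius $R$, and $d_H$ for the Hausdorff distance. The graph and range of a set-valued map $G$ are $\operatorname{gph}G$ and $\operatorname{rg}G$. For a scalar or vector function $u$ on a convex set, put

$$Ju(x,x')=\tfrac12u(x)+\tfrac12u(x')-u\Big(\frac{x+x'}2\Big).$$

For scalar functions, $|Ju-J\tilde u|\le2\|u-\tilde u\|_\infty$.

**Definition 2.1.** *The space $X$ is uniformly convex of power type $q\ge2$ if, for some $c_0>0$, the function $\psi(x)=\|x\|^q/q$ satisfies*

$$J\psi(x,x')\ge c_0\|x-x'\|^q\qquad(x,x'\in X). \tag{2.1}$$

We assume (2.1) everywhere except in Example 2. It implies that $X$ is reflexive. Hilbert spaces satisfy it with $q=2$ and $c_0=1/8$, and $L^s$ with $q=\max(s,2)$ for $1<s<\infty$. By Pisier's theorem [16], every superreflexive space has an equivalent norm of this kind.

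**Definition 2.2.** *Divided differences of $g$ are bounded linear operators $[a,b;g]:X\to Y$ and $[a,b,c;g]:X\to\mathcal L(X,Y)$ such that, at distinct points,*

$$[a,b;g](b-a)=g(b)-g(a),\qquad [a,b,c;g](c-a)=[b,c;g]-[a,b;g].$$

**Definition 2.3** (see [20]). *A continuous map $h$ on a convex set is delta-convex, with continuous control function $\omega$, if $\|Jh\|\le J\omega$.*

In that case $\omega-\langle y^*,h\rangle$ is convex whenever $\|y^*\|\le1$. Hence $(x,z)\mapsto\|z-h(x)\|+\omega(x)$ is convex.

We recall the Robinson–Ursescu theorem [7, 19].

**Theorem 2.4.** *Let $G:X\rightrightarrows Y$ have a closed convex graph, with $0\in G(\bar x)$ and $0\in\operatorname{int}\operatorname{rg}G$. For every $R>0$ there is $r>0$ such that $r\mathbb B_Y\subset G(\mathbb B_R(\bar x))$.*

We call $0\in\operatorname{int}\operatorname{rg}G$ *Robinson's condition*.

Let $P=\mathbb B_{X^*}$. For a nonempty bounded set $T\subset X$ and a bounded function $v:P\to\mathbb R$, put

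$$\sigma_T(p)=\sup_{x\in T}\langle p,x\rangle\quad(p\in P),\qquad v^*(x)=\sup_{p\in P}\{\langle p,x\rangle-v(p)\}\quad(x\in X).$$

The function $v^*$ is convex and $1$-Lipschitz, so it has a subgradient in $P$ at every point. Also $\|v^*-\tilde v^*\|_\infty\le\|v-\tilde v\|_\infty$, and $|v^*|\le\|v\|_\infty+1$ on $\mathbb B_X$.

**Definition 2.5.** *Let $A\subset\mathbb B_X$ be nonempty, closed and convex. The class $\mathcal V(A)$ consists of the bounded functions on $P$ which are suprema of affine functions $p\mapsto\langle p,x\rangle-\gamma$ with $x\in A$. For $v\in\mathcal V(A)$ and $0<\varepsilon<1$, we set*

$$\mathcal R^A_\varepsilon v(p)=\sup_{x\in A}\{\langle p,x\rangle-(1-\varepsilon)v^*(x)-\varepsilon\psi(x)\}.$$

Members of $\mathcal V(A)$ are convex and $1$-Lipschitz.

**Lemma 2.6.** *The following assertions hold.*

(a) *A bounded function $v$ is in $\mathcal V(A)$ if and only if $v(p)=\sup_{x\in A}\{\langle p,x\rangle-v^*(x)\}$ on $P$.*

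(b) *$\mathcal V(A)$ is convex and closed under uniform limits. If $w\in\mathcal V(B)$, $\theta>0$ and $T+\theta B\subset A$, then $\theta w+\sigma_T\in\mathcal V(A)$.*

(c) *$\mathcal R^A_\varepsilon v\in\mathcal V(A)$, and $(\mathcal R^A_\varepsilon v)^*=(1-\varepsilon)v^*+\varepsilon\psi$ on $A$.*

(d) *$\|\mathcal R^A_\varepsilon v-v\|_\infty\le\varepsilon(\|v\|_\infty+2)$, and for $\tilde v\in\mathcal V(\tilde A)$,*

$$\|\mathcal R^A_\varepsilon v-\mathcal R^{\tilde A}_\varepsilon\tilde v\|_\infty\le\|v-\tilde v\|_\infty+2d_H(A,\tilde A).$$

*Proof.* The function $\langle\cdot,x\rangle-\gamma$ lies below $v$ exactly when $\gamma\ge v^*(x)$. This gives (a), and closedness in (b) follows from (a). The rest of (b) holds because a sum of suprema is the supremum of the sums.

For (c), put $u=(1-\varepsilon)v^*+\varepsilon\psi$. By definition $(\mathcal R^A_\varepsilon v)^*\le u$ on $A$. At $x\in A$ both $v^*$ and $\psi$ have a subgradient in $P$, so $u$ has a subgradient $p\in P$. Then $\mathcal R^A_\varepsilon v(p)=\langle p,x\rangle-u(x)$, which gives equality.

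The first bound in (d) follows from (a). For the second, note that the function maximized in Definition 2.5 is $2$-Lipschitz on $\mathbb B_X$. □

## 3. Description and convergence of the method

### 3.1. Description of the algorithm

Fix $\theta\in(0,1]$. A *datum* is a quadruple $D=(A,B,T,T')$ of nonempty sets, where $A,B\subset\mathbb B_X$ are closed and convex and

$$T+\theta B\subset A,\qquad T'+\theta A\subset B. \tag{3.1}$$

In particular $T,T'\subset2\mathbb B_X$. The distance $d(D,\tilde D)$ between two data is the largest of the four Hausdorff distances between corresponding sets.

Let $\varepsilon_1=1/4$ and $\varepsilon_{k+1}=\varepsilon_k^2$. Start from $v_0=\sigma_A$ and $w_0=\sigma_B$. For odd $k$, *regularize*:

$$v_k=\mathcal R^A_{\varepsilon_k}v_{k-1},\qquad w_k=\mathcal R^B_{\varepsilon_k}w_{k-1}. \tag{3.2}$$

For even $k$, *exchange*:

$$\begin{aligned}v_k&=(1-\varepsilon_k)v_{k-1}+\varepsilon_k(\theta w_{k-1}+\sigma_T),\\ w_k&=(1-\varepsilon_k)w_{k-1}+\varepsilon_k(\theta v_{k-1}+\sigma_{T'}).\end{aligned} \tag{3.3}$$

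By Lemma 2.6, $v_k\in\mathcal V(A)$ and $w_k\in\mathcal V(B)$ for all $k$. We shall see that these sequences have limits $v$ and $w$, and that the points

$$\pi_A(p)=\operatorname*{argmax}_{x\in A}\{\langle p,x\rangle-v^*(x)\},\qquad \pi_B(p)=\operatorname*{argmax}_{x\in B}\{\langle p,x\rangle-w^*(x)\}$$

are well defined. The homeomorphism will be given by

$$H_D(\pi_A(p))=\pi_B(p)\qquad(p\in P). \tag{3.4}$$

**Remark 3.1.** The maps $\pi_A$ and $\pi_B$ need not be injective. The steps (3.2) make them single-valued, and the steps (3.3) force them to identify the same pairs of points.

### 3.2. Convergence analysis

Below, $c$ and $C$ denote positive constants which depend only on $q$, $c_0$ and $\theta$. They may change from line to line. We begin with a property of the scalar sequence.

**Proposition 3.2.** *Let $a\ge0$ and $0\le b\le1$. Suppose that $a\ge\varepsilon_kb-96\varepsilon_k^2$ for all odd $k\ge1$, or for all even $k\ge2$. Then $a\ge b^5/(2\cdot192^4)$.*

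*Proof.* Assume $b>0$, and take the least $k$ of the given parity with $\varepsilon_k\le b/192$. Since $\varepsilon_1,\varepsilon_2>1/192$, we have $k\ge3$. By minimality, $\varepsilon_k=\varepsilon_{k-2}^4>(b/192)^4$. Finally, $a\ge\varepsilon_kb/2$. □

**Proposition 3.3.** *The sequences $(v_k)$ and $(w_k)$ converge uniformly to some $v\in\mathcal V(A)$ and $w\in\mathcal V(B)$, and*

$$\|v-v_k\|_\infty,\ \|w-w_k\|_\infty\le24\,\varepsilon_{k+1}\qquad(k\ge0). \tag{3.5}$$

*Moreover:*

(i) *$Jv^*(x,x')\ge c\|x-x'\|^{5q}$ for $x,x'\in A$, and likewise for $w^*$ on $B$;*

(ii) *$Jv\ge c(Jw)^5$ and $Jw\ge c(Jv)^5$ on $P\times P$;*

(iii) *if $\tilde v,\tilde w$ are the limits for a second datum $\tilde D$, and $\delta=d(D,\tilde D)$, then*

$$\eta:=\max(\|v-\tilde v\|_\infty,\|w-\tilde w\|_\infty)\le C\delta^{5/6}.$$

*Proof.* Let $M_k=\max(\|v_k\|_\infty,\|w_k\|_\infty)$. By Lemma 2.6(d) and (3.3), step $k$ changes each function by at most $2\varepsilon_k(M_{k-1}+1)$. Hence

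$$M_k+1\le(1+2\varepsilon_k)(M_{k-1}+1).$$

Since $M_0\le1$ and $\sum_{j\ge k}\varepsilon_j\le2\varepsilon_k$, we get $M_k+1\le2e<6$. Step $k$ therefore has size at most $12\varepsilon_k$. This proves convergence and (3.5).

(i) For odd $k$, Lemma 2.6(c), the convexity of $v_{k-1}^*$ and (3.5) give

$$Jv^*(x,x')\ge\varepsilon_kc_0\|x-x'\|^q-48\varepsilon_k^2\qquad(x,x'\in A). \tag{3.6}$$

As $c_0\|x-x'\|^q\le J\psi(x,x')\le1$, Proposition 3.2 applies. The same argument works for $w^*$.

(ii) For even $k$, all terms of (3.3) are convex, so $Jv_k\ge\varepsilon_k\theta Jw_{k-1}$. By (3.5),

$$Jv\ge\varepsilon_k\theta(Jw-48\varepsilon_k)-48\varepsilon_k^2\ge\varepsilon_k\theta Jw-96\varepsilon_k^2.$$

We have $0\le Jw\le1$, because $w$ is convex and $1$-Lipschitz on $P$. Apply Proposition 3.2, and then exchange the roles of $v$ and $w$.

(iii) The initial functions for the two data differ by at most $\delta$. Each step increases the larger of the two differences by at most $2\delta$. Thus $\eta\le(2k+1)\delta+48\varepsilon_{k+1}$ for every $k\ge0$, which settles the case $\delta=0$.

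For $\delta>0$, take the least $k\ge0$ with $\varepsilon_{k+1}\le\delta$. Then either $k=0$ or $2^k<\log_2(1/\delta)$. Since $\delta\le4$, this gives $\eta\le C\delta^{5/6}$. □

We can now prove the theorem on which the rest of the paper is based.

**Theorem 3.4.** *Let $X$ satisfy (2.1), and put $\alpha=1/(30q)$. For every datum $D$, formula (3.4) defines a bijection $H_D:A\to B$ with the following properties.*

(i) *For any two data $D,\tilde D$ and all $x\in A$, $\tilde x\in\tilde A$,*

$$\|H_D(x)-H_{\tilde D}(\tilde x)\|\le C\big(\|x-\tilde x\|+d(D,\tilde D)\big)^\alpha,$$

*where $C$ depends only on $q$, $c_0$ and $\theta$.*

(ii) *The same estimate holds for $H_D^{-1}$ and $H_{\tilde D}^{-1}$, with $x\in B$ and $\tilde x\in\tilde B$.*

(iii) *If $A=B$ and $T=T'$, then $H_D$ is the identity.*

*Proof. Step 1: the maps $\pi_A$ and $\pi_B$.* The function $\langle p,\cdot\rangle-v^*$ is concave and continuous, and $A$ is weakly compact. By Lemma 2.6(a), this function attains the maximum value $v(p)$ at some $x_p\in A$. Evaluating it at $(x+x_p)/2$ gives

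$$v(p)\ge\langle p,x\rangle-v^*(x)+2Jv^*(x,x_p)\qquad(x\in A). \tag{3.7}$$

By Proposition 3.3(i), the maximizer $x_p=\pi_A(p)$ is unique. The map $\pi_A$ is onto $A$, since $x=\pi_A(p)$ whenever $p\in P$ is a subgradient of $v^*$ at $x\in A$. All of this also holds for $w$ and $\pi_B$.

*Step 2: a lower bound for $Jw$.* Let $p,\tilde p\in P$ and $b=\pi_B((p+\tilde p)/2)$. Write (3.7) for $w$ at $p$ and at $\tilde p$, with $x=b$, and take the average. We obtain

$$Jw(p,\tilde p)\ge Jw^*(b,\pi_B(p))+Jw^*(b,\pi_B(\tilde p)). \tag{3.8}$$

Proposition 3.3(i) and (ii) now yield

$$Jv(p,\tilde p)\ge c\|\pi_B(p)-\pi_B(\tilde p)\|^{25q}. \tag{3.9}$$

*Step 3: an upper bound for $Jv$.* Let $\delta,\eta$ be as in Proposition 3.3(iii), and let $\pi_{\tilde A},\pi_{\tilde B}$ be the maps built from $\tilde D$. Put $x=\pi_A(p)$ and $\tilde x=\pi_{\tilde A}(\tilde p)$. The affine function $\langle\cdot,x\rangle-v^*(x)$ lies below $v$ and equals $v$ at $p$. At $\tilde p$ we have

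$$v(\tilde p)\le\langle\tilde p,\tilde x\rangle-\tilde v^*(\tilde x)+\eta\le\langle\tilde p,x\rangle-v^*(x)+2\|x-\tilde x\|+2\eta.$$

Therefore

$$Jv(p,\tilde p)\le\|x-\tilde x\|+\eta. \tag{3.10}$$

Take $\tilde D=D$ for a moment. By (3.9) and (3.10), $\pi_A(p)=\pi_A(\tilde p)$ implies $\pi_B(p)=\pi_B(\tilde p)$. The converse holds by symmetry. Since both maps are onto, $H_D$ is a well-defined bijection.

*Step 4: change of datum.* Choose $b'\in B$ within distance $\delta$ of $\pi_{\tilde B}(\tilde p)$. Then

$$\langle\tilde p,b'\rangle-w^*(b')\ge\tilde w(\tilde p)-\eta-2\delta\ge w(\tilde p)-2\eta-2\delta.$$

By (3.7) for $w$ and Proposition 3.3(i), we get $\|b'-\pi_B(\tilde p)\|\le C(\eta+\delta)^{1/(5q)}$. Together with (3.9) and (3.10), this gives

$$\|H_D(x)-H_{\tilde D}(\tilde x)\|\le C(\|x-\tilde x\|+\eta)^{1/(25q)}+C(\eta+\delta)^{1/(5q)}+\delta.$$

Since $\eta\le C\delta^{5/6}$, $\delta\le4$ and $\|x-\tilde x\|\le2$, assertion (i) follows.

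Assertion (ii) is (i) applied to $(B,A,T',T)$ and $(\tilde B,\tilde A,\tilde T',\tilde T)$. In case (iii), we have $v_k=w_k$ for every $k$. □

The same method applies when the containments (3.1) are only approximate.

**Theorem 3.5.** *Let $X$ satisfy (2.1), and let $A,B\subset X$ be nonempty, bounded, closed and convex. Suppose that for every $\rho>0$ there are $L\ge1$ and $a,b\in X$ such that*

$$B\subset a+LA+\rho\mathbb B_X,\qquad A\subset b+LB+\rho\mathbb B_X.$$

*Then there is a uniformly continuous bijection from $A$ onto $B$ with uniformly continuous inverse.*

*Proof.* We may assume $A,B\subset\mathbb B_X$. For even $k$, let $L_k,a_k,b_k$ correspond to $\rho=1/k$. For odd $k$, let $L_k=1$. We now use the step sizes $\varepsilon_1=1/4$ and $\varepsilon_{k+1}=\varepsilon_k^2/L_k$, and we keep (3.2).

For even $k$ and each $x\in B$, choose $\gamma(x)\in A$ with $\|x-a_k-L_k\gamma(x)\|\le1/k$. Put

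$$\hat w(p)=\sup_{x\in B}\{\langle p,\gamma(x)\rangle-w_{k-1}^*(x)/L_k\}.$$

Then $\hat w\in\mathcal V(A)$ and $\|\hat w\|_\infty\le\|w_{k-1}\|_\infty+2$. Also $|L_k\hat w+\langle\cdot,a_k\rangle-w_{k-1}|\le1/k$, so

$$J\hat w\ge(Jw_{k-1}-2/k)/L_k.$$

In (3.3), replace $\theta w_{k-1}+\sigma_T$ by $\hat w$, and modify the second line symmetrically.

The proofs of (3.5) and (3.6) are unchanged. For even $k$ we now have

$$Jv\ge\frac{\varepsilon_k}{L_k}\Big(Jw-\frac2k-96\varepsilon_k\Big). \tag{3.11}$$

By (3.6), for each $\rho>0$ the function $Jv^*(x,x')$ has a positive lower bound over the pairs in $A$ with $\|x-x'\|\ge\rho$. The same holds for $w^*$ on $B$. Hence Step 1 above remains valid, as do (3.8) and (3.10) with $\eta=0$.

Suppose $\|\pi_B(p)-\pi_B(\tilde p)\|\ge\rho$. Then (3.8), (3.11) and (3.10) give positive lower bounds, in turn, for $Jw(p,\tilde p)$, $Jv(p,\tilde p)$ and $\|\pi_A(p)-\pi_A(\tilde p)\|$. These bounds do not depend on $p$ or $\tilde p$. Thus (3.4) defines a uniformly continuous surjection, and symmetry completes the proof. □

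**Remark 3.6.** Theorem 3.5 contains Keller's theorem [11] that all infinite-dimensional compact convex subsets of a Hilbert space are homeomorphic. After translations and a linear isometry, two such sets contain $0$ and have the same closed span. A finite subset of the span of $A$ lies in a translate of a multiple of a simplex contained in $A$, so compactness gives the hypothesis.

Unlike Keller's theorem, Theorem 3.5 also covers noncompact sets. One example is the pair of unit balls of $L^\infty(0,1)$ and $L^4(0,1)$, regarded as subsets of $L^2(0,1)$.

## 4. Solution sets of variational inclusions

From now on $\theta=1/2$, so $C$ depends only on $q$ and $c_0$. We keep $\alpha=1/(30q)$.

### 4.1. Convex inclusions

**Theorem 4.1.** *Let $X$ satisfy (2.1), let $Y$ be any Banach space, and let $G:X\rightrightarrows Y$ have a closed convex graph. Suppose that, for some $\bar x\in X$ and $R,r>0$, the set*

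$$S(y)=\{x\in\mathbb B_R(\bar x):y\in G(x)\}$$

*is nonempty whenever $\|y\|\le r$. Then for $\|y\|\le r/4$ there are bijections $H_y:S(0)\to S(y)$, with $H_0$ the identity, such that*

$$\|H_y(x)-H_{y'}(x')\|\le CR\Big(\frac{\|x-x'\|}R+\frac{\|y-y'\|}r\Big)^\alpha\qquad(x,x'\in S(0)). \tag{4.1}$$

*The inverses satisfy the same estimate, for $x\in S(y)$ and $x'\in S(y')$.*

*Proof.* Translating and rescaling, we assume $\bar x=0$ and $R=r=1$. Let $y\ne y'$ have norm at most $1/2$, and put $y''=y'+(y'-y)/(2\|y'-y\|)$. Then $\|y''\|\le1$ and

$$y'=(1-\lambda)y+\lambda y'',\qquad\text{where}\quad\lambda=\frac{2\|y-y'\|}{1+2\|y-y'\|}.$$

By convexity, $(1-\lambda)S(y)+\lambda S(y'')\subset S(y')$. Hence $d_H(S(y),S(y'))\le4\|y-y'\|$.

For $\|y\|\le1/4$, convexity of the graph also shows that

$$D_y=\big(S(0),\ S(y),\ \tfrac12S(-y),\ \tfrac12S(2y)\big)$$

is a datum. We have $d(D_y,D_{y'})\le4\|y-y'\|$. Take $H_y=H_{D_y}$ and apply Theorem 3.4. □

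By Theorem 2.4, the hypothesis holds around every solution as soon as Robinson's condition does. It can also be checked at the guess points. Let $G=\ell+F-K$, with $F$ a constant nonempty compact convex set. If the convex process $x\mapsto(\nabla f(x_1)+[x_0,x_1;g])x-K$ of [8] is onto, then so is $G$.

### 4.2. Nonlinear inclusions

We now compare (1.1) with its linearization. The proof finds a change of variables which makes the nonlinear solution set convex.

**Theorem 4.2.** *Let $X$ satisfy (2.1), let $\ell:X\to Y$ be continuous and affine, and put $G=\ell+F-K$ and $h=f+g-\ell$. Suppose that there are a linear subspace $Z\subset Y$, a point $\hat x\in X$, and numbers $R,r>0$ and $0<\mu\le1/100$ satisfying:*

(i) *$\operatorname{gph}(F-K)$ is closed and convex;*

(ii) *there is a linear map $E:Z\to X$, with $\|E\|\le R/r$, such that $z\in G(\hat x+Ez)$ for all $z\in Z$ with $\|z\|\le r$;*

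(iii) *on $\mathbb B_{2R}(\hat x)$, the map $h$ takes its values in $Z$ and has a control function $\omega$;*

(iv) *on this ball, $h$ and $\omega$ are bounded in norm by $\mu r$ and are Lipschitz with constant $\mu r/R$.*

*Then for each $y\in Z$ with $\|y\|\le\mu r$ there are a set $U_y$ with*

$$\mathbb B_{(1-4\mu)R}(\hat x)\subset U_y\subset\mathbb B_{(1+4\mu)R}(\hat x)$$

*and a bijection*

$$\Theta_y:\{x\in\mathbb B_R(\hat x):0\in G(x)\}\longrightarrow\{x\in U_y:x\text{ solves }(1.1)\}.$$

*The maps $\Theta_y$ and their inverses satisfy (4.1), and $\|\Theta_y(x)-x\|\le CR\mu^\alpha$.*

*Proof.* We normalize to $\hat x=0$ and $R=r=1$, so that $\|E\|\le1$. Put

$$h_y=h-y,\qquad m=1+2\omega,\qquad A=G^{-1}(0)\cap\mathbb B_X.$$

Then $\|h_y\|\le2\mu$, $|m-1|\le2\mu$ and $0\in A$. Inclusion (1.1) reads $(x,-h_y(x))\in\operatorname{gph}G$.

*Step 1: a change of variables.* For $x\in2\mathbb B_X$, define

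$$\phi_y(x)=\frac{x+Eh_y(x)}{m(x)}.$$

For $\xi\in\mathbb B_X$, the map $x\mapsto m(x)\xi-Eh_y(x)$ is a $3\mu$-contraction from $2\mathbb B_X$ into $\mathbb B_{4\mu}(\xi)$. Its fixed point $\chi_y(\xi)$ is the only solution of $\phi_y(x)=\xi$. Both $\phi_y(x)$ and $\chi_y(\xi)$ are jointly Lipschitz in their two variables, with absolute constants.

Let $U_y=\chi_y(\mathbb B_X)$, which lies in $(1+4\mu)\mathbb B_X$. It contains $(1-4\mu)\mathbb B_X$, because $\|\phi_y\|\le1$ there. The solutions in $U_y$ correspond under $\phi_y$ to the closed set

$$B_y=\{\xi\in\mathbb B_X:\chi_y(\xi)\text{ solves }(1.1)\}.$$

*Step 2: $B_y$ is convex.* Consider the convex set

$$W_y=\{(x,z,s)\in2\mathbb B_X\times Z\times\mathbb R:\ -z\in G(x),\ \|z-h_y(x)\|+\omega(x)\le s\}$$

and the map $\Pi(x,z,s)=(x+Ez)/(1+2s)$. The denominator is positive on $W_y$, so $\Pi$ maps segments onto segments and $\Pi(W_y)$ is convex. We claim that

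$$B_y=\Pi(W_y)\cap\mathbb B_X. \tag{4.2}$$

For the inclusion $\subset$, take $z=h_y(x)$ and $s=\omega(x)$.

Conversely, let $(x,z,s)\in W_y$ with $\xi=\Pi(x,z,s)\in\mathbb B_X$, and let $x'=\chi_y(\xi)$. Define $t\in\mathbb R$ and $e\in Z$ by

$$1+t=\frac{1+2s}{m(x')},\qquad e=(1+t)h_y(x')-z.$$

These definitions and the equality $\phi_y(x')=\xi$ give

$$(1+t)x'=x-Ee,\qquad s=\omega(x')+\tfrac12t\,m(x').$$

In particular $\|x'-x\|\le2|t|+\|e\|$. Using the inequality in the definition of $W_y$, we find

$$\|e\|\le2\mu|t|+\mu\|x'-x\|+s-\omega(x)\le2\mu|t|+2\mu\|x'-x\|+\tfrac12t\,m(x').$$

Consequently,

$$(1-2\mu)\|e\|\le\tfrac12t\,m(x')+6\mu|t|.$$

Since $0.49\le m(x')/2\le0.51$ and $\mu\le0.01$, this forces $t\ge0$ and $\|e\|\le t$. Write $e=-tz'$ with $z'\in Z$ and $\|z'\|\le1$. Then

$$(x',-h_y(x'))=\frac1{1+t}(x,-z)+\frac t{1+t}(Ez',z')\in\operatorname{gph}G,$$

by (i) and (ii). So $\xi\in B_y$, and (4.2) is proved.

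*Step 3: comparison of $B_y$ with $A$.* Let $\xi\in\mathbb B_X$, $x=\chi_y(\xi)$ and $z=h_y(x)/(2\mu)$. By (ii), $\pm(Ez,z)\in\operatorname{gph}G$. Moreover,

$$(x,-h_y(x))+2\mu(Ez,z)=(m(x)\xi,0). \tag{4.3}$$

If $\xi\in B_y$, dividing (4.3) by $1+2\mu$ shows that $m(x)\xi/(1+2\mu)\in A$. Since $0\in A$, it follows that $(1-4\mu)\xi\in A$.

If instead $\xi\in(1-4\mu)A$, then $a=m(x)\xi/(1-2\mu)$ belongs to $A$. By (4.3),

$$(x,-h_y(x))=(1-2\mu)(a,0)+2\mu(-Ez,-z)\in\operatorname{gph}G,$$

so $\xi\in B_y$. We have shown that

$$(1-4\mu)B_y\subset A,\qquad(1-4\mu)A\subset B_y.$$

Hence $D_y=(A,B_y,\{0\},\{0\})$ is a datum, and $d_H(A,B_y)\le4\mu$.

*Step 4: dependence on $y$.* If $\xi=\phi_y(x)\in B_y$, then $(x,h_y(x),\omega(x)+\|y-y'\|)\in W_{y'}$. By (4.2),

$$\frac{m(x)}{m(x)+2\|y-y'\|}\,\xi\in B_{y'}.$$

Thus $d(D_y,D_{y'})\le3\|y-y'\|$.

Put $\Theta_y=\chi_y\circ H_{D_y}$. Theorem 3.4 and Step 1 give (4.1) for these maps and their inverses. Comparing $D_y$ with $(A,A,\{0\},\{0\})$, whose homeomorphism is the identity, gives $\|\Theta_y(x)-x\|\le C\mu^\alpha$. □

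For the Newton–secant linearization, the size conditions reduce to one inequality of Kantorovich type.

**Corollary 4.3.** *Let $q=2$, let $\ell$ be given by (1.2), and assume (i) and (ii) of Theorem 4.2. Suppose that $x_0\ne x_1$ lie in $\mathbb B_{2R}(\hat x)$ and that, on this ball:*

(a) *$h$ takes its values in $Z$;*

(b) *$\nabla f$ is Lipschitz with constant $L>0$;*

(c) *$g$ has divided differences of first and second order, the latter bounded by $K_1$.*

*If*

$$\mu:=\frac{4(L+K_1)R^2}{c_0\,r}\le\frac1{100},$$

*then the conclusions of Theorem 4.2 hold.*

*Proof.* By Definition 2.2, if $x_0,x_1,x,x'$ are distinct points of the ball, then

$$\|[x,x';g]-[x_0,x_1;g]\|\le K_1(\|x-x_0\|+\|x'-x_1\|)\le8K_1R.$$

By (b) and continuity, $h$ is therefore Lipschitz with constant $8(L+K_1)R$. Since $h(x_1)=0$, we also have $\|h\|\le32(L+K_1)R^2$.

Next, $\|Jf(x,x')\|\le\frac L8\|x-x'\|^2$. Applying Definition 2.2 to $x$, $(x+x')/2$ and $x'$ gives $\|Jg(x,x')\|\le\frac{K_1}4\|x-x'\|^2$. Hence

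$$\omega=\frac{L+K_1}{4c_0}\,\psi(\cdot-\hat x)$$

is a control function for $h$. Taking $x'=-x$ in (2.1) shows that $c_0\le1/8$, and (iv) follows. □

The next result covers a standard situation in optimal control. It allows an arbitrary closed convex constraint, inequalities defined by a cone with interior, and finitely many nonlinear equations.

**Corollary 4.4.** *Let $q=2$, and let $\bar x$ solve (1.1) with $y=0$. Suppose that $f+g$ has a Lipschitz derivative near $\bar x$, and let $\ell$ be its first-order Taylor polynomial at $\bar x$. Assume that:*

(a) *$G=\ell+F-K$ has a closed convex graph and satisfies Robinson's condition;*

(b) *near $\bar x$, the map $h=f+g-\ell$ takes its values in $Z=Z_0\oplus Z_1$, where $\dim Z_0<\infty$, $Z_1$ is closed, and $K\cap Z_1$ has nonempty interior in $Z_1$.*

*Then for every sufficiently small $R>0$, Theorem 4.2 applies with some $\hat x\in\mathbb B_{R/2}(\bar x)$ and with $\mu=O(R)$. Assumption (b) always holds if $\dim Y<\infty$.*

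*Proof.* Choose $k\in Z_1$ and $\rho>0$ with $k+\rho\mathbb B_{Z_1}\subset K$. Choose also a simplex in $Z_0$, with vertices $z_i$, which contains $0$ in its interior. After scaling down $k$, $\rho$ and the simplex, (a) provides points $u_i$ with $z_i+k\in G(u_i)$.

Let $u:Z_0\to X$ be the affine map with $u(z_i)=u_i$. For $z$ in the simplex and $z'\in\rho\mathbb B_{Z_1}$, we have

$$z+z'=(z+k)-(k-z')\in G(u(z))-K=G(u(z)).$$

The projection of $Z$ onto $Z_0$ along $Z_1$ is bounded. Hence there are a point $\hat x_1$, a number $r_1>0$ and a bounded linear map $E$ such that $z\in G(\hat x_1+Ez)$ for all $z\in r_1\mathbb B_Z$.

Fix $R_1>\max(2\|\hat x_1-\bar x\|,r_1\|E\|)$. For $0<\tau\le1$, put

$$\hat x=\bar x+\tau(\hat x_1-\bar x),\qquad r=\tau r_1,\qquad R=\tau R_1.$$

Since $0\in G(\bar x)$, convexity gives (ii) of Theorem 4.2. For small $R$, a fixed multiple $\omega$ of $\psi(\cdot-\hat x)$ controls $h$ on $\mathbb B_{2R}(\hat x)$. There $h$ and $\omega$ are $O(R^2)$, and their Lipschitz constants are $O(R)$. As $r/R$ is fixed, (iv) holds with $\mu=O(R)$. □

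## 5. Examples

**Example 1 (the exponent cannot exceed $(\sqrt5-1)/2$).** Choose integers $d_n$ inductively so that the unit ball of $\mathbb R^{2+d_1+\dots+d_{n-1}}$ can be covered by fewer than $d_n$ sets of diameter at most $2^{-n}$. Let $X$ be the Hilbert sum

$$X=\mathbb R\oplus\mathbb R\oplus\mathbb R^{d_1}\oplus\mathbb R^{d_2}\oplus\cdots,$$

with points $x=(s,t,\xi_1,\xi_2,\dots)$. Consider the closed convex cone

$$\Omega=\{x:\|\xi_n\|\le2^{-n}t\text{ for all }n\}.$$

Its *edge* is the line on which $t=0$. For a function $\beta:\mathbb R\to\mathbb R$, put $\Omega_\beta=\{x\in\Omega:t\ge\beta(s)\}$.

*Claim.* Let $a$ be a point of the edge. Let $H$ be a bijection from a subset of $\Omega$ containing $a$ onto a neighborhood of $b=H(a)$ in $\Omega_\beta$. If $H$ and $H^{-1}$ are $\gamma$-Hölder and $b$ is not on the edge, then $\gamma+\gamma^2\le1$.

To prove the claim, let $M$ be a common Hölder constant, and let $t>0$ be the second coordinate of $b$. Replace the block $\xi_n$ of $b$ by $2^{-n}t$ times each of the $d_n$ basis vectors in turn. This gives $d_n$ points of $\Omega_\beta$ within $2^{1-n}t$ of $b$, at mutual distances $\sqrt2\,2^{-n}t$.

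For large $n$, their preimages lie in $\Omega\cap\mathbb B_\rho(a)$, where $\rho=M(2^{1-n}t)^\gamma$. On this set, the blocks of index at least $n$ have total norm at most $\frac2{\sqrt3}2^{-n}\rho$. So the set can be covered by fewer than $d_n$ pieces of diameter at most $4\cdot2^{-n}\rho$. Two preimages lie in the same piece, and therefore

$$\sqrt2\,2^{-n}t\le M\big(4\cdot2^{-n}M(2^{1-n}t)^\gamma\big)^\gamma.$$

Letting $n\to\infty$ proves the claim.

Now take $Y=X\times\mathbb R$, $K=\Omega\times\mathbb R_+$, $g=0$ and $F=\{0\}$.

First let $f(x)=(x,t)$. Then $f-K$ is onto, as one sees by adding to $x$ a large multiple of $(0,1,0,\dots)$. For $y=(0,\eta)$ with $\eta\ge0$, the solution set is $\Omega_\beta$ with $\beta\equiv\eta$. Suppose that Theorem 4.1 held here with $\bar x=0$ and exponent $\gamma$. For small $\eta>0$, the point $H_y(0)$ would lie in the interior of the ball and off the edge. The claim gives $\gamma\le(\sqrt5-1)/2$.

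Next let $f(x)=(x,t-s^2)$ and $y=0$. Corollary 4.4 applies at $\bar x=0$, with $Z=\{0\}\times\mathbb R$. The linearized solution set is $\Omega$. The true solution set is $\Omega_\beta$ with $\beta(s)=s^2$, and it meets the edge only at $0$. For small $R$, the map $\Theta_0$ moves points by $o(R)$. Being injective, it sends some edge point near $0$ to an interior point of $U_0$ which is off the edge. So the same bound applies to Theorem 4.2.

In particular, neither theorem has a bi-Lipschitz version.

**Example 2 (reflexivity is not enough).** We use a known type of obstruction to uniformly continuous sections; compare [10]. Let $Q_n:\ell_1^{2^n}\to\ell_\infty^n$ send the basis vectors to the vertices of the unit cube. Let $Q:X\to Y$ be the $\ell_2$-sum of these maps. Then $X$ is reflexive and $Q$ is onto.

Suppose that Theorem 4.1 held for $G=Q$ with some modulus of continuity. Then $y\mapsto H_y(0)$ would be a uniformly continuous right inverse of $Q$ on a ball $\rho\mathbb B_Y$. Taking components, we would obtain maps $s_n:\rho\mathbb B_{\ell_\infty^n}\to\ell_1$ with a common modulus of continuity and with $\|s_n(u)-s_n(u')\|\ge\|u-u'\|$.

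The square root of the $\ell_1$ metric embeds isometrically into a Hilbert space. Passing to an ultraproduct would therefore embed the unit ball of the space of null sequences uniformly into a Hilbert space. By Raynaud's theorem [17], no such embedding exists.

## 6. Concluding remarks

Under the hypotheses of Section 4, every solution in the neighborhood considered has exactly one label in a fixed convex set. The solution is a Hölder function of its label and of $y$, and the label is a Hölder function of the solution and of $y$. Under the hypotheses of Corollary 4.3, the labels are the feasible points of the first Newton–secant subproblem which lie in $\mathbb B_R(\hat x)$. The iteration (3.2)–(3.3) acts on functions and serves to prove these facts; we do not propose it as a numerical solver.

Two questions remain open. First, we have not determined the best exponent, which in Hilbert space lies between $1/60$ and $(\sqrt5-1)/2$. Second, Theorem 4.1 needs only Robinson's condition, whereas Theorem 4.2 also uses the affine right inverse in (ii) and a control function. We do not know whether these two assumptions can be removed.

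## References

[1] E. Asplund. Averaged norms. *Israel J. Math.* **5** (1967), 227–233.

[2] R. G. Bartle, L. M. Graves. Mappings between function spaces. *Trans. Amer. Math. Soc.* **72** (1952), 400–413.

[3] Y. Benyamini, J. Lindenstrauss. Geometric Nonlinear Functional Analysis, Vol. 1. Providence, RI, Amer. Math. Soc., 2000.

[4] E. Cătinaş. On some iterative methods for solving nonlinear equations. *Rev. Anal. Numér. Théor. Approx.* **23** (1994), 47–53.

[5] M. de Jeu, M. Messerschmidt. A strong open mapping theorem for surjections from cones onto Banach spaces. *Adv. Math.* **259** (2014), 43–66.

[6] A. L. Dontchev. A local selection theorem for metrically regular mappings. *J. Convex Anal.* **11** (2004), 81–94.

[7] A. L. Dontchev, R. T. Rockafellar. Implicit Functions and Solution Mappings, 2nd ed. New York, Springer, 2014.

[8] M. Gaydu, O. Yacinthe, S. P. Nuiro, A. Pietrus. A Newton–secant method for differentiable set-valued maps in Nachi–Penot sense. *Serdica Math. J.* **48** (2022), 41–68.

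[9] J. Guddat, H. Th. Jongen, J. Rückmann. On stability and stationary points in nonlinear optimization. *J. Austral. Math. Soc. Ser. B* **28** (1986), 36–56.

[10] N. J. Kalton. Spaces of Lipschitz and Hölder functions and their applications. *Collect. Math.* **55** (2004), 171–217.

[11] O.-H. Keller. Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum. *Math. Ann.* **105** (1931), 748–758.

[12] V. L. Klee. Some topological properties of convex sets. *Trans. Amer. Math. Soc.* **78** (1955), 30–45.

[13] M. Messerschmidt. A pointwise Lipschitz selection theorem. *Set-Valued Var. Anal.* **27** (2019), 223–240.

[14] E. Odell, Th. Schlumprecht. The distortion problem. *Acta Math.* **173** (1994), 259–281.

[15] A. Piétrus, C. Jean-Alexis. Newton-secant method for functions with values in a cone. *Serdica Math. J.* **39**, 3–4 (2013).

[16] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* **20** (1975), 326–350.

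[17] Y. Raynaud. Espaces de Banach superstables, distances stables et homéomorphismes uniformes. *Israel J. Math.* **44** (1983), 33–52.

[18] S. M. Robinson. Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math.* **19** (1972), 341–347.

[19] S. M. Robinson. Regularity and stability for convex multivalued functions. *Math. Oper. Res.* **1** (1976), 130–143.

[20] L. Veselý, L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* **289** (1989).
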